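\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\Ord}{\mathrm{Ord}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\Rel}{\mathrm{Rel}}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\Utr}{U^{\mathrm{tr}}}
\DeclareMathOperator{\diam}{diam}

\title{The simplest Reeb graph in an interleaving confidence region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An interleaving ball that serves as a confidence region for a Reeb graph
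certifies as many features as its simplest member has. We compare this number
with the number of points outside the associated persistence bands. When loops
and branches are counted separately, the two agree. In particular, the
interleaving distance from a Reeb graph to the graphs with at most \(k\) loops
is exactly one quarter of its \((k+1)\)-st largest loop persistence, and a
nearest graph can be computed in polynomial time. When loops and branches are
counted together, the ball can certify \(\Omega(n)\) features of a graph with
\(n\) edges while the bands certify one. The joint minimum is not determined by
the persistence diagram, and it has a sharp approximation threshold. A graph
with at most that many features can be found in polynomial time within twice
the radius. Within \(2-\eta\) times the radius, it is NP-hard to come within a
factor \(n^{1-\eta}\).
\end{abstract}

\section{Introduction}

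A Reeb graph is usually read through its loops and its branches. When the graph
is estimated from a sample, one would like to know how many of these features
the underlying object must have. Pegoraro, Conforti, and Carri\`ere
\cite{PCC26} construct confidence regions for this setting. Their regions are
balls
\[
B_\eps(R)=\{S\mid d_I(R,S)\le\eps\}
\]
in the interleaving distance of \cite{dSMP16}, centered at an estimator \(R\).
To extract features from a ball, they pass to extended persistence. A branch is
significant if its persistence exceeds \(2\eps\), and a loop is significant if
its persistence exceeds \(4\eps\). The thresholds differ because their
stability theorem has constant \(1\) for branches and constant \(2\) for loops.

One reason for preferring an interleaving ball to a persistence band is that the
ball retains the graph. It is therefore natural to put the question to the ball
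itself: \emph{what is the simplest Reeb graph in \(B_\eps(R)\)?} Every graph in
the ball has at least as many features as there are significant ones. The issue
is whether all the other features can be removed without leaving the ball.

Write \(b_1(S)\) for the first Betti number of \(S\), and \(m_-(S)\),
\(m_+(S)\) for its numbers of local minima and maxima. The total number of loops
and branches is
\[
c(S)=b_1(S)+(m_-(S)-1)+(m_+(S)-1).
\]
Let \(N_R^\circ(t)\), \(N_R^-(t)\), and \(N_R^+(t)\) count the loops, downward
branches, and upward branches of \(R\) with persistence greater than \(t\). We
compare
\[
\sigma_\eps(R)=N_R^\circ(4\eps)+N_R^-(2\eps)+N_R^+(2\eps),
\qquad
\kappa_\eps(R)=\min_{S\in B_\eps(R)}c(S).
\]
These are the numbers of features certified by the bands and by the ball.

\paragraph{Contributions.}
The answer depends on whether the types of features are counted one at a time or
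together.

\begin{itemize}
\item Each band is exact for its own type of feature:
\[
\min_{B_\eps(R)}b_1=N_R^\circ(4\eps),
\qquad
\min_{B_\eps(R)}m_\pm=1+N_R^\pm(2\eps).
\]
The main point is the first identity (Theorem~\ref{thm:loops}). If
\(\ell_1\ge\ell_2\ge\cdots\) are the loop persistences of \(R\), it takes the
form of an Eckart--Young formula,
\begin{equation}\label{eq:EY}
\min\{d_I(R,S)\mid b_1(S)\le k\}=\frac{\ell_{k+1}}4 .
\end{equation}
A minimizer is computable in polynomial time. For \(k=0\), this gives a nearest
contour tree.

\item The separate minima need not be attained together. We show that
\(\sigma_\eps=0\) implies \(\kappa_\eps=0\). However, there are two graphs with
\(n\) edges and the same diagrams and merge trees, both with \(\sigma_\eps=1\),
for which \(\kappa_\eps\) equals \(1\) and \(\Omega(n)\), respectively
(Theorem~\ref{thm:gap}). In the second case the ball certifies many features,
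although it cannot say whether they are loops or branches.

\item We locate the approximation threshold of the joint problem. A graph
\(S\in B_{2\eps}(R)\) with \(c(S)\le\kappa_\eps(R)\) can be found in polynomial
time. For every fixed small \(\eta>0\), finding \(S\in B_{(2-\eta)\eps}(R)\)
with \(c(S)\le n^{1-\eta}\kappa_\eps(R)\) is NP-hard
(Theorem~\ref{thm:hard} and Corollary~\ref{cor:threshold}).
\end{itemize}

\paragraph{Related work.}
Minimizing a measure of complexity over a confidence region is the one-sided
inference principle of Donoho \cite{Don88}. Persistence bands were developed in
\cite{FLRWBS14}, and for Mapper in \cite{CMO18}. The deterministic model for
our question is persistence-sensitive simplification \cite{EMP06}. For functions
on surfaces with the uniform norm, Bauer, Lange, and Wardetzky \cite{BLW12}
proved that the lower bound given by stability is attained. In \(\R^3\), related
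simplification problems are NP-hard \cite{ABDGL15}.

For Reeb graphs, Bauer, Ge, and Wang \cite{BGW14} analyzed the distortion caused
by collapsing short features. The constructions closest to ours are smoothing
\cite{dSMP16} and the truncated smoothing of Chambers, Munch, and Ophelders
\cite{CMO21}. Their effect on the diagrams of generic graphs was determined by
Alharbi, Chambers, and Munch \cite{ACM24}. Our treatment of branches and our
algorithm at radius \(2\eps\) use truncated smoothing, and we claim no novelty
for that construction. At cost \(\eps\), these operations remove loops of
persistence up to \(2\eps\). Together with stability, they place the left-hand
side of \eqref{eq:EY} between \(\ell_{k+1}/4\) and \(\ell_{k+1}/2\), which is the
best earlier estimate we know. Closing this gap requires an operation that
creates new extrema; see Remark~\ref{rmk:extrema}.

M\'emoli, Okutan, and Wang \cite{MOW18} study the analogue of \eqref{eq:EY} for
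metric graphs and the Gromov--Hausdorff distance. They bound the error on both
sides by Vietoris--Rips persistence, up to a factor depending on the first Betti
number. Finally, computing the interleaving distance between two given graphs is
NP-hard, already for merge trees \cite{AFNSW18}. This does not settle problems in
which the second graph may be chosen, as \eqref{eq:EY} illustrates.

\paragraph{Outline.}
Section~\ref{sec:background} fixes notation and recalls the stability theorem.
Section~\ref{sec:separate} computes the separate minima.
Section~\ref{sec:cables} introduces a construction that hides features from the
diagram, and Section~\ref{sec:hard} uses it to prove hardness.
Section~\ref{sec:conf} returns to confidence regions.

\section{Background}\label{sec:background}

\subsection{Reeb graphs, smoothing, and interleavings}

A Reeb graph is a finite connected graph \(R\) with a continuous height function
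\(h_R\) that is strictly monotone on each edge. A single point is allowed. We
parametrize edges by height and measure lengths accordingly. Morphisms are
continuous height-preserving maps. In algorithmic statements, heights and radii
are rational.

For a compact interval \(I=[s,t]\), possibly a point, set
\[
R_I=h_R^{-1}(I),\qquad \F_R(I)=\pi_0(R_I),\qquad I^\eps=[s-\eps,t+\eps].
\]
We abbreviate \([t-\eps,t+\eps]\) to \([t\pm\eps]\). For \(x\in R\), let
\(C_\eps(x)\) be the component of \(x\) in \(R_{[h_R(x)\pm\eps]}\).

We use two elementary facts without further comment. Connected subsets of a
finite graph are arcwise connected. Under a continuous surjection of compact
metric spaces with connected fibers, preimages of connected sets are connected.

We recall smoothing from \cite{dSMP16}. The \emph{thickening} of \(R\) is
\[
T_\eps R=\{(x,t)\in R\times\R : |h_R(x)-t|\le\eps\}.
\]
The \emph{smoothing} \(U_\eps R\) is the Reeb graph of the coordinate \(t\) on
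\(T_\eps R\). Its points are the pairs \((t,C)\) with \(C\in\F_R([t\pm\eps])\).
We write \(q\colon T_\eps R\to U_\eps R\) for the quotient map and set
\([x,t]=q(x,t)\). The critical values of \(U_\eps R\) are among the numbers
\(h_R(v)\pm\eps\), with \(v\) a vertex of \(R\), and \(U_\eps R\) is computable
in polynomial time. There are natural identifications
\[
\F_{U_\eps R}(I)=\F_R(I^\eps),\qquad U_\eps U_\eps R=U_{2\eps}R .
\]
The first matches the component of \([x,t]\) with that of \(x\), and the second
matches \([[x,s],t]\) with \([x,t]\).

An \emph{\(\eps\)-interleaving} of \(R\) and \(S\) is a pair of natural families
\[
\varphi_I\colon\F_R(I)\to\F_S(I^\eps),\qquad
\psi_I\colon\F_S(I)\to\F_R(I^\eps)
\]
whose two composites are induced by the inclusions \(I\subseteq I^{2\eps}\).
Equivalently, it is a pair of morphisms \(R\to U_\eps S\) and \(S\to U_\eps R\)
whose composites \(R\to U_{2\eps}R\) and \(S\to U_{2\eps}S\) are the canonical
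maps \(x\mapsto[x,h(x)]\). The distance \(d_I(R,S)\) is the infimum of the
admissible \(\eps\). The definitions in \cite{dSMP16,PCC26} use open intervals.
They give the same notion, since the values of \(\F_R\) on open and on compact
intervals determine each other.

Given an \(r\)-interleaving, write the image of \(x\in R\) in \(U_rS\) as
\((h_R(x),\Phi(x))\). Thus \(\Phi(x)\) is a component of
\(S_{[h_R(x)\pm r]}\). Define \(\Psi(y)\subseteq R\) for \(y\in S\) in the same
way, and extend \(\Phi\) and \(\Psi\) to subsets by taking unions. This
description and the next lemma come from \cite[Definition~12 and
Lemma~24]{BBF21}.

\begin{lem}\label{lem:setvalued}
The maps \(\Phi\) and \(\Psi\) send connected sets to connected sets, and
\(\Psi(\Phi(x))\subseteq C_{2r}(x)\) for every \(x\in R\).
\end{lem}

\begin{proof}
To obtain \(\Phi(A)\), take the image of \(A\) in \(U_rS\), pull it back along
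\(q\), and project to \(S\). Each step preserves connectedness. The inclusion is
the first interleaving identity at \(I=\{h_R(x)\}\), combined with the
naturality of \(\psi\).
\end{proof}

\subsection{Features and extended persistence}

We use coefficients in \(\mathbb Z/2\). The extended persistence diagram
\cite{CEH09} of \(R\) has four parts. The part \(\Ext_0\) records the range of
\(h_R\). The parts \(\Ord_0\) and \(\Rel_1\) record the finite bars of sublevel
and superlevel \(H_0\), and have \(m_-(R)-1\) and \(m_+(R)-1\) points. The part
\(\Ext_1\) has \(b_1(R)\) points. The functions \(N_R^-\), \(N_R^+\), and
\(N_R^\circ\) refer to \(\Ord_0\), \(\Rel_1\), and \(\Ext_1\), respectively.

View the points of \(\Ext_1(R)\) as compact intervals \(J_i\). An interval
decomposition gives a basis \((\gamma_i)\) of \(H_1(R)\) adapted to both the
sublevel and the superlevel filtration; compare \cite[Section~4.3]{BGW14} and
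\cite[Section~3.3]{PCC26}. In a graph, \(H_1(R_{[s,t]})\) is the intersection of
\(H_1(R_{\le t})\) and \(H_1(R_{\ge s})\) inside \(H_1(R)\). Hence
\begin{equation}\label{eq:basis}
H_1(R_I)=\operatorname{span}\{\gamma_i\mid J_i\subseteq I\}
\qquad\text{for every compact interval }I .
\end{equation}

\begin{thm}[{\cite[Theorem~3.1]{PCC26}; see also \cite{Bje21}}]
The bottleneck distance between the \(\Ord_0\) parts of two Reeb graphs \(R\) and
\(S\) is at most \(d_I(R,S)\), and the same holds for \(\Rel_1\). For \(\Ext_1\),
it is at most \(2d_I(R,S)\).
\end{thm}

Matching a point to the diagonal costs half its persistence. Therefore every
\(S\in B_\eps(R)\) satisfies
\begin{equation}\label{eq:lower}
b_1(S)\ge N_R^\circ(4\eps),\qquad m_\pm(S)\ge1+N_R^\pm(2\eps),
\qquad c(S)\ge\sigma_\eps(R).
\end{equation}

The next estimate is known for generic graphs \cite{ACM24}. We need it without
that assumption.

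\begin{lem}\label{lem:smoothb1}
For every \(\delta>0\), one has \(b_1(U_\delta R)\le N_R^\circ(2\delta)\).
\end{lem}

\begin{proof}
The projection \(T_\delta R\to R\) is a homotopy equivalence, and Reeb quotient
maps are surjective on \(H_1\) \cite[Section~3.3]{PCC26}. This gives a surjection
\(H_1(R)\to H_1(U_\delta R)\). If \(J_i\subseteq[t\pm\delta]\) for some \(t\),
then \(\gamma_i\) lifts to the cycle \(\gamma_i\times\{t\}\). The image of this
cycle under \(q\) is a finite set, so \(\gamma_i\) lies in the kernel.
\end{proof}

The count \(c\) also controls the combinatorial size of a graph.

\begin{lem}\label{lem:edges}
After its regular vertices are suppressed, a Reeb graph \(S\) has at most
\(3c(S)+1\) edges.
\end{lem}

\begin{proof}
Let \(d^-(v)\) be the down-degree of a vertex. Euler's formula reads
\(\sum_v(d^-(v)-1)=b_1-1\). Exactly \(m_-\) terms equal \(-1\), so at most
\(b_1-1+2m_-\) vertices have \(d^-(v)\ne1\). The same argument applies to
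up-degrees. Thus there are at most \(2b_1-2+2m_-+2m_+=2c+2\) non-regular
vertices, and at most \(2c+1+b_1\le3c+1\) edges.
\end{proof}

\section{Minimizing loops and branches separately}\label{sec:separate}

Throughout this section, \(R\) is a Reeb graph and \(\eps>0\).

\subsection{Loops}

The graph \(U_{2\eps}R\) has few enough loops, but it is too far from \(R\). We
regard it as the smoothing of \(G=U_\eps R\), lift it to the thickening
\(T_\eps G\), and give the lift the height function of \(G\). The second
smoothing then removes loops without adding to the distance.

The lift uses the familiar idea of realizing a Reeb graph, up to homotopy, inside
its source space; see for instance \cite{KMS15}.

\begin{lem}[Lifting a smoothing]\label{lem:lift}
For every Reeb graph \(G\), the thickening \(T_\eps G\) contains a finite
piecewise-linear graph \(Y\) that meets every fiber of
\(q\colon T_\eps G\to U_\eps G\) in a point or a tree. The graph \(Y\) is
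connected, satisfies \(b_1(Y)=b_1(U_\eps G)\), and is computable in polynomial
time.
\end{lem}

\begin{proof}
Let \(t_0<\dots<t_k\) be the numbers \(h_G(v)\pm\eps\), with \(v\) a vertex of
\(G\). Take as vertices of \(H=U_\eps G\) all its points at these heights.

Let \(e\) be an edge of \(H\) over \([t_i,t_{i+1}]\), and let \((t^*,C)\) be an
interior point of \(e\). We define \(\beta_e\colon[t_i,t_{i+1}]\to G\). If \(C\)
contains a vertex \(v\) of \(G\), then
\([t_i,t_{i+1}]\subseteq[h_G(v)\pm\eps]\), and we set \(\beta_e(t)=v\).
Otherwise \(C\) lies inside an open edge of \(G\), with lower endpoint \(v\) and
upper endpoint \(v'\), and
\[
[t_i,t_{i+1}]\subseteq[h_G(v)+\eps,\,h_G(v')-\eps].
\]
We then let \(\beta_e(t)\) be the point of that edge at height \(t\). In both
cases \(t\mapsto[\beta_e(t),t]\) is a path in \(H\) through \((t^*,C)\),
parametrized by height. It therefore parametrizes \(e\).

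Let \(w=(t_i,C)\) be a vertex of \(H\). The points \(\beta_e(t_i)\), for the
edges \(e\) incident to \(w\), belong to the connected graph \(C\). Choose a
finite tree \(Y_w\subseteq C\), possibly a point, that contains them. Set
\[
Y=\bigcup_{w}\bigl(Y_w\times\{h_H(w)\}\bigr)\ \cup\
\bigcup_e\{(\beta_e(t),t)\mid t\in h_H(e)\}.
\]
The map \(q|_Y\) collapses finitely many disjoint trees to the vertices of
\(H\), and is bijective over the open edges. Hence it is a homotopy equivalence.
The subdivided graph \(H\) has polynomial size, and each \(Y_w\) is obtained from
a spanning tree.
\end{proof}

\begin{prop}\label{prop:loops}
One can compute in polynomial time a Reeb graph \(S\) that is
\(\eps\)-interleaved with \(R\) and satisfies \(b_1(S)\le b_1(U_{2\eps}R)\).
\end{prop}

\begin{proof}
Apply Lemma~\ref{lem:lift} to \(G=U_\eps R\). Let \(p\colon Y\to G\) and
\(g\colon Y\to\R\) be the two coordinates of \(T_\eps G\), and put
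\(f=h_G\circ p\). Then \(|f-g|\le\eps\). Let \(S\) be the Reeb graph of
\((Y,f)\), obtained by contracting the edges on which \(f\) is constant. We have
\[
\F_S(I)=\pi_0(f^{-1}I),\qquad b_1(S)\le b_1(Y)=b_1(U_{2\eps}R).
\]
Since \(q|_Y\) is surjective with connected fibers, it induces natural bijections
\[
\theta_I\colon\pi_0(g^{-1}I)\longrightarrow
\F_{U_\eps G}(I)=\F_G(I^\eps)=\F_R(I^{2\eps}).
\]
Explicitly, \(\theta_I\) sends the component of \(y\) to the component of
\(p(y)\) in \(G_{I^\eps}\).

Let \(\psi_I\colon\pi_0(f^{-1}I)\to\F_G(I)=\F_R(I^\eps)\) be induced by \(p\).
Let \(\varphi_I\) be the composite
\[
\F_R(I)\longrightarrow\F_R(I^{2\eps})
\xrightarrow{\ \theta_I^{-1}\ }\pi_0(g^{-1}I)
\longrightarrow\pi_0(f^{-1}I^\eps),
\]
where the unlabeled maps come from inclusions. Both families are natural.

The composite of \(\pi_0(g^{-1}I)\to\pi_0(f^{-1}I^\eps)\) with \(\psi_{I^\eps}\)
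is induced by \(p\), so it equals \(\theta_I\). Hence
\(\psi_{I^\eps}\circ\varphi_I\) is the inclusion-induced map
\(\F_R(I)\to\F_R(I^{2\eps})\).

For the other identity, let \(y\in f^{-1}I\). Then \(y\in g^{-1}I^\eps\). The
map \(\psi_I\), followed by the first arrow in the definition of
\(\varphi_{I^\eps}\), sends the component of \(y\) to the component of \(p(y)\)
in \(G_{I^{2\eps}}\). This is the image under \(\theta_{I^\eps}\) of the
component of \(y\) in \(g^{-1}I^\eps\). Therefore
\(\varphi_{I^\eps}\circ\psi_I\) sends the component of \(y\) to its component in
\(f^{-1}I^{2\eps}\), as required.
\end{proof}

\begin{thm}[Optimal removal of loops]\label{thm:loops}
For every Reeb graph \(R\) and every \(\eps>0\),
\begin{equation}\label{eq:loopmin}
\min_{S\in B_\eps(R)}b_1(S)=b_1(U_{2\eps}R)=N_R^\circ(4\eps).
\end{equation}
Let \(\ell_1\ge\ell_2\ge\cdots\) be the persistences in \(\Ext_1(R)\), padded
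with zeros. Then, for every \(k\ge0\),
\[
\min\{d_I(R,S)\mid b_1(S)\le k\}=\ell_{k+1}/4 .
\]
Minimizers for both problems are computable in polynomial time.
\end{thm}

\begin{proof}
For the graph \(S\) of Proposition~\ref{prop:loops}, inequality
\eqref{eq:lower} and Lemma~\ref{lem:smoothb1} give
\[
N_R^\circ(4\eps)\le b_1(S)\le b_1(U_{2\eps}R)\le N_R^\circ(4\eps).
\]
The first inequality holds throughout the ball, which proves
\eqref{eq:loopmin}. For the second formula, take \(S=R\) if \(\ell_{k+1}=0\).
Otherwise, observe that \(N_R^\circ(4\eps)\le k\) exactly when
\(4\eps\ge\ell_{k+1}\).
\end{proof}

\subsection{Branches}

If \(\max h_R-\min h_R>2\eps\), define
\[
\Utr_\eps R=\{(t,C)\in U_\eps R\mid h_R(C)=[t\pm\eps]\}.
\]
Otherwise, let \(\Utr_\eps R\) be the single point \((t,R)\) of \(U_\eps R\),
where \(t\) is the midpoint of \(h_R(R)\). In the first case this is a
description of the truncated smoothing of \cite{CMO21}, with truncation
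parameter \(2\eps\). We prove the properties we need directly from it, so that no
genericity is required.

\begin{prop}\label{prop:trunc}
The space \(P=\Utr_\eps R\) is a Reeb graph, computable in polynomial time and
\(\eps\)-interleaved with \(R\). For every \(x\in R\) there is \(t\) with
\([x,t]\in P\). Moreover,
\[
m_\pm(P)=1+N_R^\pm(2\eps),\qquad b_1(P)\le N_R^\circ(2\eps).
\]
\end{prop}

\begin{proof}
If \(\max h_R-\min h_R\le2\eps\), then \(P\) is the Reeb graph of a constant
function within \(\eps\) of \(h_R\), and the claims are immediate. Assume from
now on that the range is larger.

Let \(A^+\) and \(A^-\) consist of the points \((t,C)\) for which \(C\) reaches
height \(t+\eps\) and height \(t-\eps\), respectively. The set \(A^\pm\) is the
image of the map \(x\mapsto[x,h_R(x)\mp\eps]\). Hence \(A^+\), \(A^-\), and
\(P=A^+\cap A^-\) are closed subgraphs of \(U_\eps R\), subdivided at the heights
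\(h_R(v)\pm\eps\), and can be computed cell by cell. A component \(C\) that
reaches neither height is open and closed in \(R\), which our assumption
excludes. Thus \(A^+\cup A^-=U_\eps R\).

Fix \(x\in R\), and let
\[
E_x^\pm=\{t\in[h_R(x)\pm\eps]\mid[x,t]\in A^\pm\},
\]
where the sign choice refers to \(E_x^\pm\) and \(A^\pm\). These two closed sets
cover the interval. The set \(E_x^+\) contains its left endpoint and is an
initial segment. Indeed, let \(t\in E_x^+\) and \(h_R(x)-\eps\le t'\le t\). Take
a path in \(R_{[t\pm\eps]}\) from \(x\) to height \(t+\eps\), and stop it when it
first reaches height \(t'+\eps\). The resulting path lies in
\(R_{[t'\pm\eps]}\), so \(t'\in E_x^+\). Symmetrically, \(E_x^-\) is a non-empty
final segment. It follows that \(E_x^+\cap E_x^-\) is a non-empty interval.

Consequently, the compact space \(M=q^{-1}(P)\subseteq T_\eps R\) maps onto both
\(R\) and \(P\) with connected fibers. In particular, \(P\) is connected. The
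sets \(\F_R(I)\) and \(\F_P(I)\) are the sets of components of
\[
\{(x,t)\in M\mid h_R(x)\in I\}
\quad\text{and}\quad
\{(x,t)\in M\mid t\in I\}.
\]
Since \(|h_R(x)-t|\le\eps\), inclusions between these subspaces give an
\(\eps\)-interleaving.

The bound on \(b_1(P)\) follows from \(P\subseteq U_\eps R\) and
Lemma~\ref{lem:smoothb1}. Now let \((t,C)\) be a local maximum of \(P\). Suppose
that an increasing arc of \(R\) starts at a point \(x\in C\) of height
\(t+\eps\). Then \(t+s\in E_x^+\) for all small \(s\ge0\). Also
\(t+s\in E_x^-\), because \(t\in E_x^-\). Hence \([x,t+s]\in P\), a
contradiction. It follows that \(C\) is a component of \(R_{\ge t-\eps}\) with
maximum height \(t+\eps\).

For each \(b\), the number of components of \(R_{\ge b-2\eps}\) with maximum
height \(b\) equals the number of superlevel \(H_0\)-bars born at \(b\) and alive
at \(b-2\eps\). Summing over \(b\) gives \(m_+(P)\le1+N_R^+(2\eps)\). Minima are
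symmetric, and the reverse inequalities are part of \eqref{eq:lower}.
\end{proof}

\subsection{First bounds on the joint minimum}

\begin{thm}\label{thm:bounds}
For every Reeb graph \(R\) and every \(\eps>0\), the following hold.
\begin{enumerate}
\item \(\min_{B_\eps(R)}m_\pm=1+N_R^\pm(2\eps)\).
\item \(\sigma_\eps(R)\le\kappa_\eps(R)\le
\sigma_\eps(R)+N_R^\circ(2\eps)-N_R^\circ(4\eps)\).
\item \(\kappa_{2\eps}(R)\le c(\Utr_{2\eps}R)\le\sigma_\eps(R)\).
\item \(\kappa_\eps(R)=0\) if and only if \(\sigma_\eps(R)=0\).
\end{enumerate}
\end{thm}

\begin{proof}
The first three statements follow from \eqref{eq:lower} and
Proposition~\ref{prop:trunc}, applied at \(\eps\) and at \(2\eps\). For the
fourth, assume that \(\sigma_\eps(R)=0\). Put \(G=U_\eps R\) and
\(P=\Utr_\eps R\subseteq G\). By Lemma~\ref{lem:smoothb1}, \(U_\eps G\) is a
tree. The graph \(P\) has a single minimum \(y_-\) and a single maximum \(y_+\).
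We may assume that \(P\) is not a point. Each of its points then lies on an
increasing arc \(L\subseteq P\) from \(y_-\) to \(y_+\).

For any such \(L\), the morphism \(U_\eps L\to U_\eps G\) is an increasing arc
with endpoints \([y_-,h_G(y_-)-\eps]\) and \([y_+,h_G(y_+)+\eps]\). Arcs in a
tree are determined by their endpoints. Hence, for fixed \(t\), the point
\([y,t]\in U_\eps G\) is the same for all \(y\in P_{[t\pm\eps]}\).

Fix one \(L\). Since \(L\) has the same range as \(P\), there is a unique
morphism from \(R\) to the segment \(U_\eps L\). We pair it with the inclusion
\(L\subseteq U_\eps R\). The composite \(L\to U_{2\eps}L\) is canonical, because
its target is a segment. The composite \(R\to U_\eps G\) sends \(x\) to
\([y,h_R(x)]\), where \(y\) may be any point of \(P_{[h_R(x)\pm\eps]}\). By
Proposition~\ref{prop:trunc}, we can choose \(y\) of the form \([x,s]\), so this
composite is canonical too. Thus \(L\in B_\eps(R)\) and \(c(L)=0\). The converse
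follows from \eqref{eq:lower}.
\end{proof}

The only features whose fate remains open are thus the loops with persistence in
\((2\eps,4\eps]\). Proposition~\ref{prop:loops} removes them, but the trees
\(Y_w\) may introduce extrema. We show next that such a cost can be unavoidable.

\section{Cables and features hidden from persistence}\label{sec:cables}

\subsection{Setting}

Fix an integer \(a\ge6\), and set
\[
\eps_a=\frac{a+1}4,\qquad r_a=\frac{a-2}2 .
\]
For \(0<\eta<1\), a direct computation shows that
\begin{equation}\label{eq:ratio}
r_a\ge(2-\eta)\eps_a\qquad\text{whenever }a\ge6/\eta .
\end{equation}

\begin{definition}
Let \(Z\) be a finite connected simple graph, with an arbitrary orientation and
with edges of length one. Let \(s<t\) be integers. The \emph{cable} of type
\(Z\) over \([s,t]\) consists of:
\begin{itemize}
\item a \emph{rail} \(\{z\}\times[s,t]\) for each vertex \(z\), with the second
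coordinate as height, subdivided at the integers;
\item a \emph{rung}, that is, one increasing edge from \((z,i)\) to
\((z',i+a)\), for each oriented edge \(z\to z'\) and each integer
\(i\in[s,t-a]\).
\end{itemize}
The \emph{projection} of the cable to \(Z\) sends each rail to its vertex and
each rung linearly onto its edge.
\end{definition}

A \emph{frame} is a Reeb graph \(K\) of the following form. It has two
\emph{poles}, at heights \(0\) and \(10a\), joined by one or more increasing arcs
with disjoint interiors, called \emph{strands}. Its other edges are called
\emph{bridges}. Each bridge runs from the point of a strand at height \(2a\) to
the point of a strand, possibly the same one, at height \(8a\). Note that
\(c(K)=b_1(K)\).

\begin{definition}
A \emph{cabling} of \(K\) is a Reeb graph \(R\) obtained as follows. Replace each
strand \(u\) by a cable of some type \(Z_u\) over \([0,10a]\). Identify all the
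lower ends of these rails to one pole, and all their upper ends to the other.
Replace each bridge \(e\), from strand \(u\) to strand \(v\), by a cable of some
type \(Z_e\) over \([2a,8a]\). For each vertex \(z\) of \(Z_e\), choose vertices
\(\partial_e^-z\) of \(Z_u\) and \(\partial_e^+z\) of \(Z_v\), and attach the ends
of the rail \(z\) at \((\partial_e^-z,2a)\) and \((\partial_e^+z,8a)\).

The cabling is \emph{consistent} if there are vertices \(z_u\in Z_u\) and
\(z_e\in Z_e\) with \(\partial_e^-z_e=z_u\) and \(\partial_e^+z_e=z_v\) for every
bridge \(e\) from \(u\) to \(v\).
\end{definition}

Let \(\pi\colon R\to K\) be the morphism that maps each cable onto its strand or
bridge. An interval of length \(a+1\) cannot distinguish a cable from an arc,
whereas an interval of length less than \(a\) contains no whole rung. The next
two subsections develop these two observations.

\subsection{Comparing a cabling with its frame}

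\begin{lem}\label{lem:windows}
Let \(R\) be a cabling of \(K\), and let \(I\) be a compact interval of length at
least \(a+1\). The part of each strand cable in \(R_I\) is connected or empty,
and \(\pi\) induces a bijection \(\F_R(I)\to\F_K(I)\).
\end{lem}

\begin{proof}
A rung that meets \(R_I\) has an endpoint in \(R_I\). Thus each of its points in
\(R_I\) is joined to a rail of the same cable.

Consider a cable over \([s,t]\) that meets \(R_I\). If \(I\subseteq(s,t)\), then
\(I\) contains \([i,i+a]\) for some integer \(i\), and the rungs over this
interval connect all the rails. Otherwise \(I\) contains \(s\) or \(t\). For a
strand cable, the rails then meet at a pole, which proves the first claim. For a
bridge cable, the rails then all meet one strand cable inside \(R_I\).

In all cases, each fiber of \(\pi\colon R_I\to K_I\) lies in a single component
of \(R_I\). The components of \(R_I\) therefore have pairwise disjoint images.
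These images are compact and connected and cover \(K_I\), so they are its
components.
\end{proof}

\begin{prop}\label{prop:coarse}
Every cabling \(R\) of \(K\) satisfies \(m_\pm(R)=1\) and
\(\sigma_{\eps_a}(R)=b_1(K)\). If \(R\) is consistent, then
\(d_I(R,K)\le\eps_a\) and \(\kappa_{\eps_a}(R)=b_1(K)\).
\end{prop}

\begin{proof}
Every vertex other than the poles is interior to a rail, so \(m_\pm(R)=1\). Since
\(4\eps_a=a+1\), Lemma~\ref{lem:windows} gives
\(U_{2\eps_a}R\cong U_{2\eps_a}K\). By \eqref{eq:loopmin}, it follows that
\(N_R^\circ(4\eps_a)=N_K^\circ(4\eps_a)\). Every non-zero cycle of \(K\) contains
a bridge or both poles, so its heights span at least \(6a\). By
\eqref{eq:basis}, \(N_K^\circ(4\eps_a)=b_1(K)\).

If \(R\) is consistent, the chosen rails define a morphism
\(\iota\colon K\to R\) with \(\pi\iota=\mathrm{id}_K\). Let
\(\varphi_I\colon\F_R(I)\to\F_K(I^{\eps_a})\) and
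\(\psi_I\colon\F_K(I)\to\F_R(I^{\eps_a})\) be induced by \(\pi\) and \(\iota\).
One interleaving identity follows from \(\pi\iota=\mathrm{id}_K\). For the other,
the points \(x\in R_I\) and \(\iota\pi(x)\) have the same image in \(K\). They
lie in one component of \(R_{I^{2\eps_a}}\) by Lemma~\ref{lem:windows}. Thus
\(K\in B_{\eps_a}(R)\), and \eqref{eq:lower} gives the value of
\(\kappa_{\eps_a}(R)\).
\end{proof}

\subsection{The cost of changing rails}

Let \(R\) be a cabling, let \(O\subseteq R\), and let \(Z\) be a connected graph
with edges of length one. We call a continuous map \(\lambda\colon O\to Z\) a
\emph{position map} if it sends points of rails to vertices, and sends the part
of each rung in \(O\) into a closed edge.

\begin{lem}[Few features allow few changes of rail]\label{lem:slow}
Let \(S\) be a Reeb graph that is \(r\)-interleaved with a cabling \(R\), where
\(2r+1<a\). Let \(\lambda\colon O\to Z\) be a position map. Let \(A\subseteq R\)
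be connected, with \(C_a(x)\subseteq O\) for every \(x\in A\). Then
\(\Psi(\Phi(A))\subseteq O\), and
\[
\diam\lambda\bigl(\Psi(\Phi(A))\bigr)\le66a\,(c(S)+1).
\]
\end{lem}

\begin{proof}
The inclusion follows from Lemma~\ref{lem:setvalued}, since \(2r<a\).

We first show that \(\diam\lambda(D)\le2\) for every connected \(D\subseteq O\)
whose heights lie in an interval of length less than \(a\). Two points of \(D\)
are joined by an arc in \(D\), and this arc contains no whole rung. It can
therefore meet the interiors of rungs only in an initial and a final subarc, each
contained in one rung. Along each of these, \(\lambda\) moves by at most one.
Between them, \(\lambda\) is continuous and vertex-valued, hence constant.

The heights of \(S\) lie in \([-r,10a+r]\). By Lemma~\ref{lem:edges}, the total
length of \(S\) is at most
\[
\Lambda=11a\,(3c(S)+1).
\]
Let \(w\in\Psi(y)\) and \(w'\in\Psi(y')\), with \(y,y'\in\Phi(A)\). Since
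\(\Phi(A)\) is connected, it contains an arc from \(y\) to \(y'\), possibly
constant. Cut this arc into at most \(\Lambda\) consecutive closed pieces
\(L_j\) of length at most one. Each \(\Psi(L_j)\) is a connected subset of \(O\)
whose heights span at most \(2r+1<a\). Its image under \(\lambda\) thus has
diameter at most two. Consecutive sets \(\Psi(L_j)\) intersect, so
\[
d_Z(\lambda(w),\lambda(w'))\le2\Lambda\le66a\,(c(S)+1).\qedhere
\]
\end{proof}

Since \(2r_a+1<a\), every \(S\in B_{r_a}(R)\) admits an interleaving to which the
lemma applies.

\subsection{Two graphs with the same diagram}

\begin{thm}[Hidden features]\label{thm:gap}
For every \(\eta\in(0,1)\) there are \(\eps,\gamma>0\) with the following
property. For arbitrarily large \(n\), there are Reeb graphs \(R\) and \(R'\)
with \(n\) edges, the same extended persistence diagrams, and the same sublevel
and superlevel merge trees, such that
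\[
\sigma_\eps(R)=\sigma_\eps(R')=\kappa_\eps(R')=1,
\qquad
\kappa_\eps(R)\ge\kappa_{(2-\eta)\eps}(R)\ge\gamma n-1 .
\]
\end{thm}

\begin{proof}
Take \(a=\lceil6/\eta\rceil\) and \(\eps=\eps_a\). Let \(K\) have one strand and
one bridge, so that \(b_1(K)=1\). The type of the strand is the path \(Z\) with
vertices \(0,1,\dots,W\). The type of the bridge is a single vertex, so its cable
is an arc. In \(R'\), attach both ends of this arc to rail \(0\). In \(R\),
attach its lower end to rail \(0\) and its upper end to rail \(W\). Both graphs
have the same number \(n\) of edges, with \(W\le n\le36aW\). The cabling \(R'\)
is consistent, so the three equalities follow from
Proposition~\ref{prop:coarse}.

Each graph has a single minimum, at height \(0\), and a single maximum, at height
\(10a\). Their merge trees and their parts \(\Ord_0\), \(\Rel_1\), and \(\Ext_0\)
therefore agree. By \eqref{eq:basis}, the part \(\Ext_1\) is determined by the
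function \(I\mapsto b_1(R_I)\). If \(I\supseteq[2a,8a]\), the strand cable is
connected over \(I\), and the bridge adds one to its first Betti number.
Otherwise the bridge adds nothing. This holds for both graphs, so their diagrams
coincide.

It remains to bound \(c(S)\) for \(S\in B_{r_a}(R)\). Fix an interleaving as in
Lemma~\ref{lem:slow}. Let \(O\) be the complement in \(R\) of the poles and of
the midpoint of the bridge. Define a position map \(\lambda\colon O\to Z\) to be
the projection on the strand cable, \(0\) on the lower half of the bridge, and
\(W\) on its upper half. Let \(x\) and \(x'\) be the points of the bridge at
heights \(7a/2\) and \(13a/2\). Let \(A\) be \(R_{[2a,8a]}\) with the open
segment of the bridge between \(x\) and \(x'\) removed. This set is connected by
Lemma~\ref{lem:windows}.

For \(y\in A\), the set \(C_a(y)\) has heights in \([a,9a]\) and so avoids the
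poles. If it contained the midpoint of the bridge, then \(h_R(y)\in[4a,6a]\). The
connected set \(C_a(y)\subseteq R_{[3a,7a]}\) would then lie in the bridge, which
contradicts \(y\in A\). Thus \(C_a(y)\subseteq O\).

The sets \(C_a(x)\) and \(C_a(x')\) lie in the lower and the upper half of the
bridge. Hence \(\lambda\) equals \(0\) on \(\Psi(\Phi(x))\) and \(W\) on
\(\Psi(\Phi(x'))\). Lemma~\ref{lem:slow} gives \(W\le66a\,(c(S)+1)\). By
\eqref{eq:ratio}, the theorem holds with \(\gamma=1/(36\cdot66\,a^2)\).
\end{proof}

The theorem is extremal in three respects. By Theorem~\ref{thm:bounds}, no gap
occurs when \(\sigma_\eps=0\), and none survives at radius \(2\eps\). Moreover,
\(\kappa_\eps(R)\le c(R)=O(n)\).

\begin{rmk}\label{rmk:extrema}
The graph \(R\) above has two extrema, yet every graph in \(B_\eps(R)\) with one
loop has at least \(\gamma n\) extrema. Hence no simplification procedure that
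never increases the number of extrema can prove Theorem~\ref{thm:loops}. Such a
procedure cannot even improve the constant in the upper bound \(\ell_{k+1}/2\).
Indeed, here \(\ell_2\le4\eps\), while for large \(n\) every graph with at most
one loop and at most two extrema is at distance greater than \((2-\eta)\eps\)
from \(R\).
\end{rmk}

\section{Hardness of the joint minimization}\label{sec:hard}

By Lemma~\ref{lem:slow}, a graph with few features near a cabling selects an
approximate position in each cable. The bridges impose constraints on these
positions. We use them to encode \(4\)-colorability, which is NP-complete
\cite{GJ79}. Since the type of a cable must be connected, we need a connected
version of the relation ``different colors''.

Let \(Z\) be the tripod with center \(z_0\), tips \(z_1,z_2,z_3\), and \(W\)
edges in each leg. For \(i=1,2,3\), let \(Z^{(i)}\) be the union of the two legs
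that do not contain \(z_i\). Define the graph
\[
Q=\bigcup_{i=1}^3\bigl(\{z_i\}\times Z^{(i)}\bigr)\cup
\bigl(Z^{(i)}\times\{z_i\}\bigr)\subseteq Z\times Z .
\]
This is the usual circle along which two points exchange places on a tripod.

\begin{lem}\label{lem:tripod}
The graph \(Q\) is connected and has \(12W\) edges. It contains \((z_i,z_j)\) for
all distinct \(i,j\in\{0,1,2,3\}\), and every point \((z,z')\in Q\) satisfies
\(d_Z(z,z')\ge W\). Moreover, \(Z\) can be partitioned into four sets of diameter
at most \(2W/3\).
\end{lem}

\begin{proof}
The six pieces of \(Q\) are paths with \(2W\) edges. For \(i\ne j\), the paths
\(\{z_i\}\times Z^{(i)}\) and \(Z^{(j)}\times\{z_j\}\) share the endpoint
\((z_i,z_j)\), so together the six paths form a cycle. Each \(Z^{(i)}\) contains
\(z_0\) and the other two tips, and lies at distance \(W\) from \(z_i\). For the
partition, take the closed ball of radius \(W/3\) around \(z_0\) and the three
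components of its complement.
\end{proof}

Let \(\Gamma\) be a non-empty simple graph, oriented arbitrarily, and let \(\nu\)
be its total number of vertices and edges. Let \(K\) be the frame with a strand
for each vertex of \(\Gamma\), and a bridge from \(u\) to \(v\) for each edge
\(u\to v\). Then \(b_1(K)=\nu-1\). Let \(R_\Gamma\) be the cabling of \(K\) in
which every strand has type \(Z\), every bridge has type \(Q\), and
\(\partial_e^-,\partial_e^+\) are the first and second coordinates.

\begin{prop}\label{prop:reduction}
One has \(\sigma_{\eps_a}(R_\Gamma)=\nu-1\). If \(\Gamma\) is \(4\)-colorable,
then \(\kappa_{\eps_a}(R_\Gamma)=\nu-1\). Otherwise,
\[
\kappa_{r_a}(R_\Gamma)\ge\frac W{396a}-1 .
\]
\end{prop}

\begin{proof}
By Lemma~\ref{lem:tripod}, a proper coloring with colors \(z_0,\dots,z_3\) makes
\(R_\Gamma\) consistent. The first two claims thus follow from
Proposition~\ref{prop:coarse}. For the last, let \(S\in B_{r_a}(R_\Gamma)\), fix
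an interleaving as in Lemma~\ref{lem:slow}, and suppose that
\[
\Delta:=66a\,(c(S)+1)<W/6 .
\]
We construct a proper \(4\)-coloring of \(\Gamma\).

For a vertex \(u\) of \(\Gamma\), let \(K_u\subseteq K\) be the union of the open
strand \(u\) and the interiors of its incident bridges. Put
\(O_u=\pi^{-1}(K_u)\). Define \(\lambda_u\colon O_u\to Z\) on the strand cable as
its projection. On the cable of an incident bridge, use the projection to \(Q\),
followed by the first coordinate if the bridge starts at \(u\) and by the second
if it ends at \(u\). These definitions agree at the attaching points, and
\(\lambda_u\) is a position map.

For each bridge \(e\), choose a rail of its cable, and let \(x_e\) be the point
of this rail at height \(5a\). Let \(A_u\) consist of the cable of \(u\) over
\([2a,8a]\), together with the half-rails that join it to the points \(x_e\), for
\(e\) incident to \(u\). This set is connected by Lemma~\ref{lem:windows}. A path
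in \(K\) that starts in \(\pi(A_u)\) and leaves \(K_u\) must reach a pole or
cross the far half of a bridge, whose heights span \(3a\). For \(x\in A_u\), the
heights of \(C_a(x)\) lie in \([a,9a]\) and span at most \(2a\). Hence
\(C_a(x)\subseteq O_u\). By Lemma~\ref{lem:slow}, the non-empty set
\[
D_u=\lambda_u\bigl(\Psi(\Phi(A_u))\bigr)
\]
has diameter at most \(\Delta\). Choose \(\xi_u\in D_u\).

Let \(e\) be an edge \(u\to v\), and choose \(w\in\Psi(\Phi(x_e))\). Since
\(w\in C_a(x_e)\), it lies in the cable of \(e\). Therefore
\((\lambda_u(w),\lambda_v(w))\in Q\). Since \(x_e\in A_u\cap A_v\), we also have
\(\lambda_u(w)\in D_u\) and \(\lambda_v(w)\in D_v\). It follows that
\[
d_Z(\xi_u,\xi_v)\ge W-2\Delta>2W/3 .
\]
Color \(u\) by the set containing \(\xi_u\) in the partition of
Lemma~\ref{lem:tripod}. Adjacent vertices receive different colors.
\end{proof}

\begin{thm}\label{thm:hard}
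Fix \(\eta\in(0,1/2)\). Given \(\eps>0\) and a Reeb graph \(R\) with \(n\) edges
and \(\sigma_\eps(R)\le n^\eta\), it is NP-hard to distinguish between
\[
\kappa_\eps(R)=\sigma_\eps(R)
\qquad\text{and}\qquad
\kappa_{(2-\eta)\eps}(R)\ge n^{1-\eta}.
\]
This holds for graphs with one minimum, one maximum, and integer vertex heights
bounded in terms of \(\eta\).
\end{thm}

\begin{proof}
Take \(a=\lceil6/\eta\rceil\), \(\eps=\eps_a\), \(j=\lceil2/\eta\rceil\), and
\(W=\nu^j\). The graph \(R_\Gamma\) is built in polynomial time. Its number of
edges satisfies \(\nu^j\le n\le C\nu^{j+1}\), where \(C\ge1\) depends only on
\(a\). Thus \(\sigma_\eps(R_\Gamma)<\nu\le n^\eta\). Also,
\[
n^{1-\eta}\le C\nu^{(j+1)(1-\eta)}\le C\nu^{j-1}\le\frac W{396a}-1
\]
once \(\nu\) exceeds a constant depending on \(\eta\). We can ensure this by
adding isolated vertices to \(\Gamma\). Proposition~\ref{prop:reduction} and
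\eqref{eq:ratio} complete the reduction.
\end{proof}

In particular, it is NP-hard to decide whether the ball contains a graph with no
more features than the significant ones.

\begin{cor}[The threshold is two]\label{cor:threshold}
Assume that \(\mathrm P\ne\mathrm{NP}\).
\begin{enumerate}
\item Some polynomial-time algorithm always returns \(S\in B_{2\eps}(R)\) with
\(c(S)\le\kappa_\eps(R)\). For fixed \(\eta\in(0,1)\), none always returns
\(S\in B_{(2-\eta)\eps}(R)\) with \(c(S)\le n^{1-\eta}\kappa_\eps(R)\).
\item Given \(R\) and \(k\), the error \(\inf\{d_I(R,S)\mid c(S)\le k\}\) can be
approximated in polynomial time within the factor \(2\), and within no smaller
constant factor.
\end{enumerate}
\end{cor}

\begin{proof}
For the first statement, \(\Utr_{2\eps}R\) has the required properties by
Theorem~\ref{thm:bounds}. An algorithm of the second kind would separate the two
cases of Theorem~\ref{thm:hard} with parameter \(\eta/3\). Its output would have
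at most \(n^{1-2\eta/3}\) features in the first case, and at least
\(n^{1-\eta/3}\) in the second.

For the second statement, we may assume that \(c(R)>k\). Let \(p\) be the
\((k+1)\)-st largest persistence among all loops and branches. The error is at
least \(p/4\) by \eqref{eq:lower}. It is at most \(p/2\) by
Proposition~\ref{prop:trunc}, applied at radius \(p/2\). In the two cases of
Theorem~\ref{thm:hard}, with \(k=\sigma_\eps(R)\), the error is at most \(\eps\)
and at least \((2-\eta)\eps\), respectively.
\end{proof}

\begin{rmk}[The universal distance]
These phenomena depend on the metric. The universal distance \(d_U\) is the
infimum of \(\|f-g\|_\infty\) over functions on a common space that realize the
two Reeb graphs. It dominates the bottleneck distance \cite{BLM21}. The space
\(M\) in the proof of Proposition~\ref{prop:trunc} shows that
\(d_U(R,\Utr_\eps R)\le\eps\). In a \(d_U\)-ball, truncated smoothing therefore
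minimizes all three counts at once, with the threshold \(2\eps\) for each.
\end{rmk}

\section{Consequences for confidence regions}\label{sec:conf}

Let \(R_0\) be an unknown Reeb graph. Suppose that an estimator \(\widehat R\)
and a possibly random radius \(\eps\) satisfy
\(\mathbb P(R_0\in B_\eps(\widehat R))\ge1-\alpha\), as in
\cite[Section~5]{PCC26}. Then, with probability at least \(1-\alpha\),
\[
b_1(R_0)\ge N_{\widehat R}^\circ(4\eps),\qquad
m_\pm(R_0)\ge1+N_{\widehat R}^\pm(2\eps),\qquad
c(R_0)\ge\kappa_\eps(\widehat R).
\]
By Theorems~\ref{thm:loops} and~\ref{thm:bounds}, each of these bounds is
attained by a member of the region. In particular, the region excludes all
contour trees exactly when some loop lies outside its band. It excludes all
featureless graphs exactly when some loop or branch lies outside its band. The
last bound can exceed the number of significant features by an arbitrarily large
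factor, and no rule based only on diagrams and merge trees recovers it.

The examples above are possible outputs of the intrinsic PL--Reeb estimator of
\cite[Section~4]{PCC26}, with its own radius. For a \(1\)-Lipschitz filter and a
sample of covering radius \(\eps\), that estimator joins sample points at
intrinsic distance at most \(2\eps\), and its error bound is \(\eps\).

\begin{prop}
Every pair \((R,\eps)\), where \(R\) has at least one edge and \(\eps>0\), arises
in this way from a compact subset of a Euclidean space, a \(1\)-Lipschitz filter,
and a finite sample.
\end{prop}

\begin{proof}
Subdivide \(R\) into a simple graph on each edge of which the height changes by
at most \(2\eps\). Place its vertices at those of a regular simplex of side
\(2\eps\), and let \(X\) be the union of the corresponding straight edges. The
filter \(h_R\) is \(1\)-Lipschitz for the intrinsic metric of \(X\). The vertices
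form a sample of covering radius \(\eps\). Two distinct vertices are at intrinsic
distance at most \(2\eps\) exactly when they are adjacent, so the estimator is
\(R\).
\end{proof}

\section{Conclusions and future development}

Persistence bands give the exact least number of loops in an interleaving ball,
and the exact least number of branches of each kind. They miss the trade-off
between these numbers. Loops with persistence between \(2\eps\) and \(4\eps\) can
always be removed, but sometimes only by creating branches, and the least total
is hard to approximate.

Two questions remain open. First, our reduction uses many significant loops. We
do not know how well \(\kappa_\eps\) can be approximated when their number is
bounded, for instance when the ball contains a contour tree. Second, our examples
are worst-case constructions. We have not determined whether
\(\kappa_\eps>\sigma_\eps\) occurs with appreciable probability for random
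samples from natural models.

\end{document}
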